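# Expected-Cost Guarantees for All Costs Yield CVaR Guarantees at All Risk Levels in Simplified POMDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Online planners for partially observable Markov decision processes (POMDPs) save computation by simulating a simplified model. For the Conditional Value-at-Risk (CVaR) of the return, the existing guarantee compares the laws of whole trajectories. Its upper bound becomes trivial once the discrepancy accumulated over the horizon $T$ reaches the risk level $\alpha$.

We show that risk-neutral guarantees already contain risk-averse ones. Consider two belief-MDPs on a common space and a fixed Markov policy. Suppose that, for every nonnegative cost function and every starting point, the original expected return is at most $\lambda$ times the simplified one. We prove that the CVaR then obeys the same inequality, **with the same $\lambda$, at every horizon and risk level**. We also give an additive version, and show that the suitably normalized worst-case errors for expected costs, chance constraints and CVaR agree up to universal constants. For planning, suppose that stage costs lie in $[0,1]$ and that the risk-neutral guarantee holds in both directions, with factor $1+\kappa$, for all Markov policies. The optimal CVaR values over *history-dependent* policies then differ by $O(\kappa T\log T)$, uniformly in $\alpha$. This is optimal up to the logarithm.

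As an application, we consider linear closed loops with Gaussian process noise and independent observation noise whose density ratio to its moment-matched Gaussian is near one. We bound their CVaR above and below by Gaussian CVaR values, with factors independent of the horizon, the risk level and the cost.

## 1 Introduction

An agent that acts under partial observability must often avoid rare, expensive outcomes. A common formulation is a POMDP whose objective is the CVaR of the cumulative cost. Evaluating this objective requires many simulated belief trajectories, and the observation model can dominate the running time. Simplification replaces the model by a cheaper one and bounds the resulting error.

Simplification was developed mainly for expected costs. Pariente and Indelman (2026a) extended it to CVaR. They bound the distance between the two return distributions by a sum of one-step total variation distances, and convert that sum into a CVaR interval. They identify the growth of this sum with the horizon as a limitation. Its effect is worst for small $\alpha$, where risk aversion matters most.

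It is natural to expect that tail risk requires control of entire trajectories. An expected cost depends on one time step at a time, whereas CVaR depends on all of them jointly. Indeed, matching expected returns for a given cost does not suffice for risk-sensitive planning (Kastner et al., 2023).

We prove that no trajectory-level control is needed when the risk-neutral guarantee holds for all costs and all starting points. The two trajectory laws may even be almost mutually singular. Our contributions are the following.

- **A lossless transfer theorem.** If expected future costs are bounded by $\lambda$ times those of a Markov chain, for all nonnegative costs and after every history, then so is the CVaR at every level (Theorem 5.1). No mixing is assumed, and the original process need not be Markov.
- **An equivalence of three kinds of guarantee.** For a fixed Markov policy, the normalized worst-case errors for expectations, chance constraints and CVaR agree up to universal constants (Theorem 6.2).
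- **Horizon-free bounds for Gaussian simplification.** For linear closed loops, one-step density and moment conditions on the observation noise give multiplicative CVaR bounds (Theorem 6.3).
- **A transfer theorem for planning.** With bounded stage costs, two-sided risk-neutral accuracy for Markov policies controls the optimal CVaR over history-dependent policies, at the price of one logarithm (Theorem 6.4).

Section 2 discusses earlier work, and Sections 3 and 4 set up the problem. Section 5 gives the transfer theorem and Section 6 the value function bounds. Section 7 treats estimation, Section 8 states the limitations, and Section 9 concludes. The main proofs are in the appendices.

## 2 Related Work

Expected-cost guarantees for simplified POMDPs include those of Barenboim and Indelman (2023) and Lev-Yehudi et al. (2024). Zhitnikov and Indelman (2022) treat Value-at-Risk. The closest work is Pariente and Indelman (2026a), whose problem we adopt. Their other papers (2026b, 2026c) change the objective to iterated CVaR or to CVaR of the immediate cost.

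In model-based reinforcement learning, Grimm et al. (2021) study models that match expected returns for one reward. Kastner et al. (2023) show that such models fail for risk-sensitive objectives, and propose matching return distributions instead. Exact expected occupancies from every state do determine return distributions (Wiltzer et al., 2024). Our question is whether this determination is stable, uniformly in the horizon. For expectations, the replacement of trajectory likelihood ratios by marginal ones is familiar from off-policy evaluation (Liu et al., 2018).

Other horizon-free perturbation bounds rely on mixing (Johndrow and Mattingly, 2017) or depend on the number of states (O'Cinneide, 1993). Under our multiplicative hypothesis, Kac's moment formula (Fitzsimmons and Pitman, 1999) compares all integer moments of the two returns. An ordering of moments does not, however, order CVaR values. Domination principles for sums of independent variables are classical (Kwapień and Woyczyński, 1992). We are not aware of an earlier convex comparison with a general Markov chain under a hypothesis on expected costs alone.

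Several techniques are borrowed. Slicing an increasing process by levels is in the tradition of the Garsia–Neveu lemma (Garsia, 1973). The planning proof uses the budget recursion of Bäuerle and Ott (2011), dyadic chaining, and averaging of Bellman inequalities as in Krylov (2000). The Gaussian upper bound uses Ball's (1989) form of the Brascamp–Lieb inequality. Bobkov and Götze (2024) prove a related density bound, with an extra factor $\sqrt2$, for normalized sums of i.i.d. strictly subgaussian variables.

## 3 Preliminaries

### 3.1 Belief-MDP

A POMDP induces a belief-MDP $M$ with a standard Borel state space $\mathcal B$, a finite action set $A$, and kernels $P(\cdot\mid b,a)$, which may depend on time. An element of $\mathcal B$ may be an exact belief, a particle belief, or a pair consisting of the hidden state and the agent's belief. Decisions are made at times $0,\dots,T-1$. At time $T$ the process enters a fixed terminal point. We write $Pf(b,a)=\int f\,dP(\cdot\mid b,a)$.

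A *cost* is a sequence $g=(g_t)$ of bounded, measurable, nonnegative functions of $(b,a)$. Time dependence covers discounting. A *Markov policy* is a sequence of measurable maps $a_t=\pi_t(b_t)$. Its expected cost is

$$J^\pi[g](t,b)\triangleq\mathbb E\Big[\sum_{j\ge t}g_j(b_j,a_j)\,\Big|\,b_t=b\Big],\qquad \|J^\pi[g]\|\triangleq\sup_{t,b}|J^\pi[g](t,b)|.$$

We extend $J^\pi$ linearly to signed $g$, and omit $\pi$ when it is fixed. By backward induction, a single Markov policy optimizes a given expected total cost over all history-dependent policies, from every $(t,b)$ simultaneously.

### 3.2 Conditional Value-at-Risk

For $\alpha\in(0,1]$, Rockafellar and Uryasev (2000) give

$$\operatorname{CVaR}_\alpha(R)=\min_{w\in\mathbb R}\Big\{w+\frac1\alpha\mathbb E(R-w)^+\Big\}.\tag{1}$$

If $0\le R\le d$, a minimizer exists in $[0,d]$. The level $\alpha=1$ gives the mean.

Let $V^\pi_M(t,b,\alpha)$ be the CVaR of the return $\sum_{j\ge t}c_j(b_j,a_j)$ from $(t,b)$. Let $Q^\pi_M(b_0,a_0,\alpha)$ be its value at time $0$ when the first action is $a_0$. The infimum over all history-dependent policies with that first action is $Q^*_M(b_0,a_0,\alpha)$.

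## 4 Problem Formulation

The simplified model $M_s$ has the same spaces and kernels $P_s$. Its expectations and expected costs are $\mathbb E^s$ and $J_s[g]$. The bounds of Pariente and Indelman (2026a, Theorem 6.2) are governed by

$$\epsilon_{\rm sum}(t,b)=\mathbb E^s\Big[\sum_{j\ge t}\big\|P(\cdot\mid b_j,a_j)-P_s(\cdot\mid b_j,a_j)\big\|_1\,\Big|\,b_t=b\Big].\tag{2}$$

We use a purely risk-neutral condition instead.

**Definition 4.1.** Let $\lambda\ge1$ and $\epsilon\in[0,1]$. Under a Markov policy, $M_s$ *$(\lambda,\epsilon)$-dominates* $M$ if, for every cost $g$ and every $(t,b)$,

$$J[g](t,b)\le\lambda J_s[g](t,b)+\epsilon\|J_s[g]\|.\tag{3}$$

The models are *$(\lambda,\epsilon)$-close* if each $(\lambda,\epsilon)$-dominates the other.

For $\epsilon=0$, condition (3) says that the law of $b_j$ given $b_i$ is at most $\lambda$ times its simplified counterpart, for all $i<j$. Only two times appear in this condition.

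If $\bar\epsilon=\sup\epsilon_{\rm sum}\le1$, the models are $(1,\bar\epsilon)$-close. Indeed, the telescoping identity $J[g]-J_s[g]=J_s\big[(P-P_s)J[g]\big]$ gives $\|J[g]-J_s[g]\|\le\frac12\bar\epsilon\|J[g]\|$, and hence also $\|J[g]\|\le2\|J_s[g]\|$.

The converse fails badly. Let $b_1,b_2,\dots$ be independent coins, with mean $p>0$ in $M_s$ and mean $\lambda p\le1$ in $M$, where $\lambda>1$. Then $M_s$ $(\lambda,0)$-dominates $M$ at every horizon. Meanwhile (2) grows linearly, and the trajectory laws become mutually singular as $T\to\infty$. We call this the *coin example*.

Our goal is to bound risk-averse values using (3) alone.

## 5 CVaR Bounds

The main result compares an arbitrary adapted process with an auxiliary Markov chain.

**Theorem 5.1 (Transfer theorem).** Let $(Y_t)_{t<T}$ be a Markov chain on $\mathcal B$ with expected costs $J_s$. Let $(X_t)_{t<T}$ be a $\mathcal B$-valued process adapted to a filtration $(\mathcal F_t)$, with $X_0$ distributed as $Y_0$. Let $\lambda\ge1$ and $\epsilon\in[0,1]$. Suppose that for every cost $g$ and every $i$, almost surely,

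$$\mathbb E\Big[\sum_{j>i}g_j(X_j)\,\Big|\,\mathcal F_i\Big]\le\lambda\,\mathbb E^s\Big[\sum_{j>i}g_j(Y_j)\,\Big|\,Y_i=X_i\Big]+\epsilon\|J_s[g]\|.\tag{4}$$

For a cost $c$, put $R=\sum_tc_t(X_t)$ and $R_s=\sum_tc_t(Y_t)$. Let $d_{\max}$ bound the return of $Y$ from every starting point, and let $\bar d=\min\{d_{\max},3\|J_s[c]\|\}$. Then, for every $\alpha\in(0,1]$,

$$\operatorname{CVaR}_\alpha(R)\le\lambda\operatorname{CVaR}_\alpha(R_s)+\frac\epsilon\alpha\,\bar d.\tag{5}$$

If $\epsilon=0$, then $\mathbb E\phi(R)\le\mathbb E^s\phi(\lambda R_s)$ for every nondecreasing convex $\phi$.

*Proof.* See Appendix A. ∎

The proof turns tail probabilities into expected costs. The probability that the remaining simplified return exceeds a fixed level is itself the expected total of a nonnegative cost. We apply (4) to these costs, one level at a time, at the moment the original process spends the corresponding part of its budget. The errors cancel exactly against the inflation of the return by $\lambda$.

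Both coefficients in (5) are optimal.

- In the coin example with $c_t(b)=b$, the ratio of the CVaR values tends to $\lambda$ as $T\to\infty$, for every fixed $\alpha$.
- Let $M$ enter an absorbing state of unit cost at the first step with probability $\epsilon\le\alpha$. Let $M_s$ never do so, and let both otherwise rest in a state of zero cost. The models are $(1,\epsilon)$-close, and their CVaR values differ by exactly $\epsilon d_{\max}/\alpha$, where $d_{\max}=T-1$.

The conditioning in (4) cannot be dropped. One fair coin repeated $T$ times has the same expected costs as $T$ independent fair coins. Yet at $\alpha=1/2$ the CVaR values are $T$ and $T/2+o(T)$.

When $\epsilon=0$, the bound extends to every law-invariant coherent risk measure, since each is a supremum of mixtures of CVaR values (Kusuoka, 2001). Also, because $X$ need not be Markov, it may be a coarse summary of the original belief process under a history-dependent policy.

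## 6 Value Function Bounds for Static CVaR

### 6.1 Bounds for a General Belief Transition Model

**Corollary 6.1.** Fix a Markov policy. If $M_s$ $(\lambda,\epsilon)$-dominates $M$, then for every cost $c$ and all $t,b,\alpha$,

$$V^\pi_M(t,b,\alpha)\le\lambda V^\pi_{M_s}(t,b,\alpha)+\frac\epsilon\alpha\,\bar d.$$

Consequently, for any two models, with the convention $0/0=1$,

$$\sup_{c,\,t,\,b,\,\alpha}\frac{V^\pi_M(t,b,\alpha)}{V^\pi_{M_s}(t,b,\alpha)}=\sup_{c,\,t,\,b}\frac{J[c](t,b)}{J_s[c](t,b)}.\tag{6}$$

*Proof.* Applying (3) to the cost $g_j\mathbf 1_{j>i}$ gives (4), so Theorem 5.1 applies from every $(t,b)$. In (6), the level $\alpha=1$ gives one inequality. The right side is at least $1$, by taking $c$ constant. If it is finite, use it as $\lambda$, with $\epsilon=0$, to obtain the other inequality. ∎

Thus the worst relative error of a simplified model occurs already at the risk-neutral level.

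Chance constraints and CVaR are different objectives, but they place the same demands on a model. Fix a Markov policy and write $N[c]=\max\{\|J[c]\|,\|J_s[c]\|\}$. For a sequence $F=(F_j)$ of measurable subsets of $\mathcal B$, let $p_F(t,b)$ be the probability in $M$ that $b_j\in F_j$ for some $j\ge t$. Define $p^s_F$ likewise in $M_s$. Set

$$\epsilon_{\rm E}=\sup_c\frac{\|J[c]-J_s[c]\|}{N[c]},\qquad \epsilon_{\rm CC}=\sup_F\|p_F-p_F^s\|,$$

$$\epsilon_{\rm CVaR}=\sup_{c,\,t,\,b,\,\alpha}\frac{\alpha\,|V^\pi_M(t,b,\alpha)-V^\pi_{M_s}(t,b,\alpha)|}{N[c]},$$

where $c$ ranges over costs with $N[c]>0$.

**Theorem 6.2 (Equivalence of guarantees).** For any two models and any Markov policy,

$$\epsilon_{\rm E}\le\epsilon_{\rm CVaR}\le6\,\epsilon_{\rm E},\qquad \tfrac14\,\epsilon_{\rm CC}\le\epsilon_{\rm E}\le8\,\epsilon_{\rm CC}.$$

If $\epsilon_{\rm CC}\le1/8$, the models are $(1,8\epsilon_{\rm CC})$-close.

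*Proof.* See Appendix A. ∎

### 6.2 Bounds for a Gaussian Observation Model

The experiments of Pariente and Indelman (2026a) replace mixture observation noise by Gaussian noise. For linear closed loops, Definition 4.1 can be verified from one-step information about the noise.

Suppose the agent runs a fixed linear filter, such as a Kalman filter, and uses an open-loop or affine policy. The hidden state and the filter mean then form a vector $\xi_t\in\mathbb R^n$ satisfying

$$\xi_{t+1}=A_t\xi_t+m_t+B_t\omega_t+C_t\zeta_t.\tag{7}$$

The coefficients are deterministic and otherwise arbitrary, so the loop may be unstable. The process noise $\omega_t$ is standard Gaussian, and $\zeta_t$ is the observation noise. All noise coordinates are independent of one another and of $\xi_0$. The cost $c_t(\xi_t)$ is any bounded, measurable, nonnegative function. This covers obstacle penalties, whether realized or averaged over the agent's Gaussian belief.

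Let $Q_M(\alpha)$ be the CVaR of the return. Let $Q_{\sigma^2}(\alpha)$ be its value when the coordinates of $\zeta_t$ are replaced by $\mathcal N(0,\sigma^2)$ variables, with the filter and policy unchanged. Write $\varphi$ for the standard normal density.

**Theorem 6.3.** Suppose that each coordinate of each $\zeta_t$ has mean $0$ and variance $1$. The following hold for every horizon and every $\alpha\in(0,1]$.

1. **Upper bound.** If each coordinate has density at most $(1+\delta)\varphi$, where $0<\delta\le1/2$, then
$$Q_M(\alpha)\le e^{3n\delta}\,Q_{1/(1-\delta)}(\alpha).$$
2. **Lower bound.** If each coordinate has density at least $(1-\delta)\varphi$, where $0<\delta\le1/(4n)$, then
$$Q_M(\alpha)\ge e^{-6n\delta}\,Q_{1-2\delta}(\alpha).$$

*Proof.* See Appendix B. ∎

The dimension $n$ takes the place of the horizon. Both bounds require only Gaussian rollouts.

### 6.3 Bounds for the Optimal Value Function

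CVaR-optimal policies generally depend on the accumulated cost, so Corollary 6.1 does not cover them. Nor can accuracy for Markov policies control every history-dependent policy. In the coin example, add an action that sets the stage cost to $0$ or $1$. A policy can identify the model during the first half of a long horizon and choose its cost accordingly in the second half.

Optimal values are nevertheless stable.

**Theorem 6.4 (Transfer for planning).** Let $0\le c_t\le1$ and $L=1+\lceil\log_2T\rceil$. The following hold for all $b_0$, $a_0$ and $\alpha\in(0,1]$.

1. **Relative accuracy.** If the models are $(1+\kappa,0)$-close under every Markov policy, then
$$|Q^*_M(b_0,a_0,\alpha)-Q^*_{M_s}(b_0,a_0,\alpha)|\le160\,\kappa TL.$$
2. **Additive accuracy.** If the models are $(1,\epsilon)$-close under every Markov policy, then
$$|Q^*_M(b_0,a_0,\alpha)-Q^*_{M_s}(b_0,a_0,\alpha)|\le1920\,\frac\epsilon\alpha\,TL.$$
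Moreover, the optimal policy for $M_s$ given by the budget recursion (13) is suboptimal in $M$ by at most twice this amount.

*Proof.* See Appendix C. ∎

Part 1 has no dependence on $\alpha$. The two examples after Theorem 5.1, with $p=1/4$ in the first, show that the orders $\kappa T$ (for $\kappa\le1$) and $\epsilon T/\alpha$ (for $\epsilon\le\alpha$) are necessary. We have not optimized the constants. By Theorem 6.2, part 2 applies whenever the simplified model approximates all chance constraints of all Markov policies.

For a simple controlled instance of part 1, suppose that $\rho\nu\le P_s(\cdot\mid b,a)\le\nu/\rho$ for a probability measure $\nu$, and that $|P-P_s|\le\delta P_s$ with $\delta\le\rho^3/4$. Doeblin contraction keeps the two marginals within $\delta/\rho$ in $\ell_1$. One further step turns this into relative error at most $2\delta/\rho^3$. Hence $\kappa=4\delta/\rho^3$ works at every horizon.

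## 7 Online Bound Estimation

Fix a Markov policy, including its first action. Suppose that returns in both models lie in $[0,d_{\max}]$ from every starting point. Let $\hat C_\alpha$ be the empirical CVaR of $N_b$ independent simplified returns. For $\delta_0\in(0,1/2)$, assume that $\eta=\sqrt{\ln(1/\delta_0)/(2N_b)}<\min\{\alpha,1-\alpha\}$, and define

$$\hat U=\Big(1-\frac\eta\alpha\Big)\hat C_{\alpha-\eta}+\frac\eta\alpha d_{\max},\qquad \hat L=\Big(1+\frac\eta\alpha\Big)\hat C_{\alpha+\eta}-\frac\eta\alpha\hat C_\eta.$$

Each of the inequalities $\hat L\le Q^\pi_{M_s}$ and $Q^\pi_{M_s}\le\hat U$ holds with probability at least $1-\delta_0$. This is the bound of Thomas and Learned-Miller (2019), in the form given by Pariente and Indelman (2026a, Theorem 5.5).

**Corollary 7.1.** If the models are $(\lambda,\epsilon)$-close under this policy, then with probability at least $1-2\delta_0$,

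$$\frac1\lambda\Big(\hat L-\frac\epsilon\alpha d_{\max}\Big)\le Q^\pi_M(b_0,a_0,\alpha)\le\lambda\hat U+\frac\epsilon\alpha d_{\max}.$$

*Proof.* Apply Corollary 6.1 in both directions and take a union bound. ∎

The risk level is shifted only by the sampling error $\eta$, which vanishes as $N_b$ grows. An action can be eliminated when its lower bound exceeds another action's upper bound. All such eliminations are correct, for the given continuation policy, with probability at least $1-2|A|\delta_0$.

Elimination is also possible with optimal continuation. Under Theorem 6.4(1), an action whose value $Q^*_{M_s}$ exceeds the minimum by more than $320\kappa TL$ is suboptimal in $M$.

## 8 Limitations

The risk-neutral guarantee must hold for all costs and starting points. We verify it for the classes in Section 6. For a general nonlinear POMDP, verification is a separate problem. The bound based on (2) concerns only the current belief and can be tighter at short horizons.

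The two processes must live on a common space. Exact Bayes filters for different sensors may have mutually singular belief kernels. In that case one must keep the implemented filter fixed, as in Section 6.2, or apply Theorem 5.1 to a coarser summary.

Theorem 6.4(1) compares optimal values. The policy constructed in its proof uses a threshold schedule that depends on $M$. For a policy computed from $M_s$ alone, we prove only the bound of part 2. We do not know whether the factor $L$ is necessary. We report no experiments.

## 9 Conclusions

For a fixed Markov policy, a simplified model that bounds all expected costs from all starting points within a factor $\lambda$ bounds every CVaR within the same factor. Two-sided accuracy for all Markov policies also controls optimal CVaR planning with bounded stage costs, up to one logarithm. Risk-averse simplification can therefore be certified by risk-neutral analysis, even when the simplified trajectories are easy to distinguish from the original ones.

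## References

- K. Ball (1989). Volumes of sections of cubes and related problems. *Lecture Notes in Mathematics* 1376.
- M. Barenboim and V. Indelman (2023). Online POMDP planning with anytime deterministic guarantees. *NeurIPS*.
- N. Bäuerle and J. Ott (2011). Markov decision processes with average-value-at-risk criteria. *Mathematical Methods of Operations Research* 74.
- S. G. Bobkov and F. Götze (2024). Central limit theorem for Rényi divergence of infinite order. arXiv:2402.02259.
- P. J. Fitzsimmons and J. Pitman (1999). Kac's moment formula and the Feynman–Kac formula for additive functionals of a Markov process. *Stochastic Processes and their Applications* 79.
- A. M. Garsia (1973). *Martingale Inequalities: Seminar Notes on Recent Progress*. Benjamin.
- C. Grimm, A. Barreto, G. Farquhar, D. Silver and S. Singh (2021). Proper value equivalence. *NeurIPS*.
- J. E. Johndrow and J. C. Mattingly (2017). Coupling and decoupling to bound an approximating Markov chain. arXiv:1706.02040.
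- T. Kastner, M. A. Erdogdu and A. Farahmand (2023). Distributional model equivalence for risk-sensitive reinforcement learning. *NeurIPS*.
- N. V. Krylov (2000). On the rate of convergence of finite-difference approximations for Bellman's equations with variable coefficients. *Probability Theory and Related Fields* 117.
- S. Kusuoka (2001). On law invariant coherent risk measures. *Advances in Mathematical Economics* 3.
- S. Kwapień and W. A. Woyczyński (1992). *Random Series and Stochastic Integrals: Single and Multiple*. Birkhäuser.
- I. Lev-Yehudi, M. Barenboim and V. Indelman (2024). Simplifying complex observation models in continuous POMDP planning with probabilistic guarantees and practice. *AAAI*.
- Q. Liu, L. Li, Z. Tang and D. Zhou (2018). Breaking the curse of horizon: infinite-horizon off-policy estimation. *NeurIPS*.
- C. A. O'Cinneide (1993). Entrywise perturbation theory and error analysis for Markov chains. *Numerische Mathematik* 65.
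- Y. Pariente and V. Indelman (2026a). Accelerated online risk-averse policy evaluation in POMDPs with theoretical guarantees and novel CVaR bounds. arXiv:2602.23073.
- Y. Pariente and V. Indelman (2026b). Online risk-averse planning in POMDPs using iterated CVaR value function. arXiv:2601.20554.
- Y. Pariente and V. Indelman (2026c). Risk-averse online POMDP planning via CVaR of the immediate cost with performance guarantees. arXiv:2609.35874.
- R. T. Rockafellar and S. Uryasev (2000). Optimization of conditional value-at-risk. *Journal of Risk* 2.
- P. Thomas and E. Learned-Miller (2019). Concentration inequalities for conditional value at risk. *ICML*.
- H. Wiltzer et al. (2024). A distributional analogue to the successor representation. *ICML*.
- A. Zhitnikov and V. Indelman (2022). Simplified risk aware decision making with belief-dependent rewards in partially observable domains. *Artificial Intelligence* 312.

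## Appendix A: CVaR Bounds Proofs

### Proof of Theorem 5.1

**Test costs.** Let $R^s_t=\sum_{j\ge t}c_j(Y_j)$, so that $R^s_T=0$. For $y\in\mathbb R$, define

$$H_t(x,y)=P_s(\lambda R^s_{t+1}>y\mid Y_t=x).$$

This function is nonincreasing in $y$ and equals $1$ for $y<0$. For $y,v\ge0$, define the costs

$$f_t(x,y)=P_s(\lambda R^s_{t+1}\le y<\lambda R^s_t\mid Y_t=x)=H_t(x,y-\lambda c_t(x))-H_t(x,y),$$

$$\psi_t(x,v)=\int_v^\infty f_t(x,y)\,dy=\int_{v-\lambda c_t(x)}^vH_t(x,y)\,dy.$$

The events $\{\lambda R^s_{j+1}\le y<\lambda R^s_j\}$, for $j\ge t$, partition $\{\lambda R^s_t>y\}$. The Markov property of $Y$ therefore gives

$$\mathbb E^s\Big[\sum_{j>i}f_j(Y_j,y)\,\Big|\,Y_i=x\Big]=H_i(x,y),\qquad\|J_s[f(\cdot,y)]\|\le1,\tag{8}$$

$$J_s[\psi(\cdot,w)](t,x)=\mathbb E^s[(\lambda R^s_t-w)^+\mid Y_t=x]\qquad(w\ge0).\tag{9}$$

Fix $w\ge0$ and abbreviate $c_t=c_t(X_t)$. Let $v_0=w$ and $v_{t+1}=(v_t-c_t)^+$. This is the unspent budget, and $v_{t+1}$ is $\mathcal F_t$-measurable. We have

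$$\sum_t(c_t-v_t)^+=(R-w)^+,\qquad\sum_t(v_t-v_{t+1})=\min(R,w).$$

We bound the first of the following sums from both sides in terms of the second:

$$\Psi=\sum_t\psi_t(X_t,v_t),\qquad\Theta=\sum_t\int_{v_{t+1}}^{v_t}H_t(X_t,y)\,dy.$$

**Lower bound on $\Psi$.** Since $H_t$ is nonincreasing and $\lambda\ge1$, its average over $[v_t-\lambda c_t,v_t]$ is at least its average over $[v_t-c_t,v_t]$. Using $H_t=1$ on the negative axis,

$$\psi_t(X_t,v_t)\ge\lambda\int_{v_t-c_t}^{v_t}H_t(X_t,y)\,dy=\lambda\int_{v_{t+1}}^{v_t}H_t(X_t,y)\,dy+\lambda(c_t-v_t)^+.$$

Summing over $t$ gives, on every trajectory,

$$\Psi\ge\lambda\Theta+\lambda(R-w)^+.\tag{10}$$

**Upper bound on $\mathbb E\Psi$.** Splitting the integral that defines $\psi_j$ at the earlier budgets gives

$$\Psi=\sum_j\psi_j(X_j,w)+\sum_i\int_0^w\mathbf 1\{v_{i+1}\le y<v_i\}\sum_{j>i}f_j(X_j,y)\,dy.$$

For fixed $y$, the indicator is $\mathcal F_i$-measurable. By Tonelli's theorem, (4) and (8), the second term has expectation at most $\lambda\,\mathbb E\Theta+\epsilon\,\mathbb E\min(R,w)$.

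For the first term, apply (4) at $i=0$, and use $\lambda\ge1$ for the summand $j=0$. By (9), its expectation is at most

$$\lambda\,\mathbb E^s(\lambda R_s-w)^++\epsilon\lambda K(w),\qquad K(w)\triangleq\sup_{t,x}\mathbb E^s[(R^s_t-w/\lambda)^+\mid Y_t=x].$$

**Conclusion.** Compare these bounds with (10). The finite terms $\lambda\,\mathbb E\Theta$ cancel, leaving

$$\mathbb E(R-w)^+\le\mathbb E^s(\lambda R_s-w)^++\epsilon\Big[\frac{\mathbb E\min(R,w)}\lambda+K(w)\Big].\tag{11}$$

For $w\le\lambda d_{\max}$, the bracket is at most $w/\lambda+(d_{\max}-w/\lambda)=d_{\max}$. It is also at most $3\|J_s[c]\|$, because $\mathbb ER\le(\lambda+\epsilon)\|J_s[c]\|$ and $K(w)\le\|J_s[c]\|$. Take $w=\lambda w^*$, where $w^*\in[0,d_{\max}]$ minimizes (1) for $R_s$. This proves (5).

If $\epsilon=0$, then (11) compares the expectations of $(\cdot-w)^+$ for all $w\ge0$. Every nondecreasing convex function on $[0,\infty)$ is a constant plus a nonnegative mixture of these functions. ∎

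### Proof of Theorem 6.2

All three quantities are at most $1$, since $\alpha\operatorname{CVaR}_\alpha(R)\le\mathbb ER$ for $R\ge0$. Taking $\alpha=1$ gives $\epsilon_{\rm E}\le\epsilon_{\rm CVaR}$. Below, $P$ and $P_s$ act on the next-time component of a function of $(t,b)$.

**From expected costs.** We may assume $\epsilon_{\rm E}\le1/2$. Then $N[g]\le2\min\{\|J[g]\|,\|J_s[g]\|\}$, so the models are $(1,2\epsilon_{\rm E})$-close. Corollary 6.1 gives $\epsilon_{\rm CVaR}\le6\epsilon_{\rm E}$.

Given $F$, put $f=p^s_F$ and $g=f-P_sf$. This cost is nonnegative and vanishes outside $F$, and $J_s[g]=f$. Hence $h=J[g]$ satisfies $\|h-f\|\le2\epsilon_{\rm E}$. Let $\tau$ be the first visit to $F$ in $M$. Then

$$h=\mathbb E[h(\tau,b_\tau)\mathbf 1_{\tau<T}].$$

Since $f=1$ on $F$, we get $\|h-p_F\|\le2\epsilon_{\rm E}$. Thus $\epsilon_{\rm CC}\le4\epsilon_{\rm E}$.

**From chance constraints.** We may assume $\epsilon\triangleq\epsilon_{\rm CC}\le1/8$. Consider an alarm that rings at time $j$ with probability $q_j(b_j)\in[0,1]$. From a fixed starting point, the difference between the two probabilities that it ever rings is affine in each $q_j$. By the Hahn decomposition, each $q_j$ can in turn be replaced by an indicator without decreasing this difference. The difference is therefore at most $\epsilon$.

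Scale a cost $g$ so that $f=J_s[g]$ has norm $1/2$, and take $q=g/(1-P_sf)\in[0,1]$. Then $f=q+(1-q)P_sf$, so $f$ is the alarm probability in $M_s$. Let $h=q+(1-q)Ph$ be the alarm probability in $M$. We have $h\le f+\epsilon$. Silencing the alarm at the current time also gives $Ph\le P_sf+\epsilon$. Therefore

$$h-Ph=q(1-Ph)\ge q(1-P_sf-\epsilon)\ge(1-2\epsilon)g.$$

Summing along $M$ gives $(1-2\epsilon)J[g]\le h\le f+\epsilon$. It follows that $J[g]-J_s[g]\le4\epsilon=8\epsilon\|J_s[g]\|$. Exchanging the models completes the proof. ∎

## Appendix B: Observation Model Simplification Proofs

We use the Gaussian form of the geometric Brascamp–Lieb inequality (Ball, 1989). Let $W$ be a standard Gaussian vector in a Euclidean space. Suppose that unit vectors $u_l$ and weights $\gamma_l>0$ satisfy $\sum_l\gamma_lu_lu_l^\top=I$. Then, for nonnegative measurable $F_l$ and $Z\sim\mathcal N(0,1)$,

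$$\mathbb E\prod_lF_l(\langle W,u_l\rangle)^{\gamma_l}\le\prod_l\big(\mathbb EF_l(Z)\big)^{\gamma_l}.\tag{12}$$

### Proof of Theorem 6.3

By Theorem 5.1, it suffices to compare the laws of $\xi_j$ given $\xi_i$, for $i<j$.

Stack the intervening noise coordinates into a vector $\chi$, and let $O$ index its observation coordinates. By (7), $\xi_j$ is an affine function of $\chi$ whose linear part has rank $r\le n$. Let $\Pi$ be the orthogonal projection onto the row space $E$ of that linear part. Then $\xi_j$ is a function of $\Pi\chi$, so it suffices to compare the laws of $\Pi\chi$.

Let $v_l$ be the projection of the $l$th coordinate vector, and put $S=\sum_{l\in O}v_lv_l^\top$. On $E$ we have $\sum_lv_lv_l^\top=I$ and $0\preceq S\preceq I$. Let $\Lambda$ and $\Lambda_{\sigma^2}$ be the densities of $\Pi\chi$ in the original and Gaussian models, relative to the standard Gaussian measure on $E$. With $\Sigma=I+(\sigma^2-1)S$,

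$$\Lambda_{\sigma^2}(z)=(\det\Sigma)^{-1/2}\exp\big(\tfrac12z^\top(I-\Sigma^{-1})z\big).$$

**Upper bound.** Let $f\varphi$ be the density of an observation coordinate. The function $\rho=(1+\delta-f)\varphi/\delta$ is a probability density with mean $0$ and variance $1$.

For $\gamma\in(0,1]$, let $\ell$ be the density of $\mathcal N(x,\gamma)$ divided by $\varphi$. Then

$$\int\rho\ln\ell=-\frac12\ln\gamma-\frac{1+x^2}{2\gamma}+\frac12\ge-\frac{x^2+1-\gamma}{2\gamma}.$$

Using $\ell\ge1+\ln\ell$, we obtain

$$\mathbb Ef(x+\sqrt\gamma Z)=1+\delta-\delta\int\rho\,\ell\le1+\frac{\delta(x^2+1-\gamma)}{2\gamma}.$$

Since $f^{1/\gamma}\le(1+\delta)^{1/\gamma-1}f$,

$$\big(\mathbb Ef^{1/\gamma}(x+\sqrt\gamma Z)\big)^\gamma\le\exp\big(\tfrac32\delta(1-\gamma)+\tfrac12\delta x^2\big).$$

For $z\in E$ we have $\Lambda(z)=\mathbb E\prod_{l\in O}f_l(z_l+W_l)$, where $W$ is standard Gaussian on $E^\perp$. The coordinate $W_l$ has variance $\gamma_l=1-|v_l|^2$. The projections of the coordinate vectors onto $E^\perp$, normalized and given these weights, satisfy the hypothesis of (12).

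Apply (12) with $F_l(y)=f_l^{1/\gamma_l}(z_l+\sqrt{\gamma_l}\,y)$ for $l\in O$, and $F_l=1$ otherwise. Factors with $\gamma_l=0$ are bounded directly by $1+\delta$. Since $\sum_l(1-\gamma_l)=r$ and $\sum_{l\in O}z_l^2=z^\top Sz$,

$$\Lambda(z)\le\exp\big(\tfrac32n\delta+\tfrac12\delta z^\top Sz\big).$$

For $\sigma^2=1/(1-\delta)$, checking eigenvalues gives $I-\Sigma^{-1}\succeq\delta S$ and $\det\Sigma\le(1-\delta)^{-n}$. We use $-\ln(1-x)\le1.4x$ on $[0,1/2]$ to conclude that

$$\Lambda/\Lambda_{\sigma^2}\le e^{3n\delta/2}(1-\delta)^{-n/2}\le e^{3n\delta}.$$

**Lower bound.** Now each observation density can be written as $(1-\delta)\varphi+\delta\rho_l$, where $\rho_l$ is a density with mean $0$ and variance $1$. Let $B\subseteq O$ be the random set of coordinates drawn from their $\rho_l$. Put

$$S_B=\sum_{l\in B}v_lv_l^\top,\qquad\chi_B=\sum_{l\in B}\chi_lv_l,\qquad G=\{\operatorname{tr}S_B\le1/2\}.$$

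Markov's inequality gives $P(G)\ge1-2n\delta$. Removing an element of $B$ preserves $G$, so $P(l\in B\mid G)\le\delta$. Hence $\mathbb E[S_B\mid G]\preceq\delta S$.

Given $B$ and $\chi_B$, the vector $\Pi\chi$ is Gaussian with mean $\chi_B$ and covariance $I-S_B$. On $G$ we have $(I-S_B)^{-1}\preceq I+2S_B$. The conditional Lebesgue density at $z$ is therefore at least $(2\pi)^{-r/2}e^{-q/2}$, where

$$q=(z-\chi_B)^\top(I+2S_B)(z-\chi_B).$$

Given $B$, the vector $\chi_B$ is centered with covariance $S_B$. Thus, on $G$,

$$\mathbb E[q\mid B]\le|z|^2+2z^\top S_Bz+2\operatorname{tr}S_B.$$

Jensen's inequality conditional on $G$ yields

$$\Lambda(z)\ge(1-2n\delta)\exp(-n\delta-\delta z^\top Sz).$$

For $\sigma^2=1-2\delta$ we have $\Sigma^{-1}\succeq I+2\delta S$ and $\det\Sigma\ge(1-2\delta)^n$. Therefore

$$\Lambda_{\sigma^2}/\Lambda\le(1-2\delta)^{-n/2}\,e^{n\delta}\,(1-2n\delta)^{-1}\le e^{6n\delta}.$$

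Apply Theorem 5.1 with the original model as the dominating chain. ∎

## Appendix C: Planning Proofs

We refer to the two hypotheses of Theorem 6.4 as cases 1 and 2, and assume $\kappa\le1$. For a sequence of functions $f_t$ on $\mathcal B$, define its simplified drift and its model error by

$$D_t[f]=f_t-P_sf_{t+1},\qquad e_t[f]=(P-P_s)f_{t+1}.$$

Inside expectations, these are evaluated at $(b_t,a_t)$.

**Lemma C.1.** Let $0\le i<j\le T$, and let $f_i,\dots,f_j$ be bounded and measurable. Put $D_t=D_t[f]$ and $e_t=e_t[f]$ for $i\le t<j$, and zero otherwise. Run any history-dependent policy in $M$ from any $(i,b)$.

1. In case 1,
$$\Big|\mathbb E\sum_te_t\Big|\le\kappa\Big(\mathbb E|f_j(b_j)|+\mathbb E\sum_t|D_t|\Big).$$
2. In case 2, suppose that $|f_t|\le m$ for all $t$, and that $\|J_s^{\pi^0}[|D|]\|\le m'$ for some Markov policy $\pi^0$. Then
$$\Big|\mathbb E\sum_te_t\Big|\le24\epsilon\Big(m+m'+\mathbb E\sum_t|D_t|\Big).$$

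*Proof.* Let $g_t=D_t$ for $i\le t<j$, let $g_j=f_j$, and let $g_t=0$ otherwise. If $j=T$, then $g_T$ is a constant that contributes equally in both models. For every Markov policy, telescoping at times $i\le t<j$ gives $J_s[g]=f$ and

$$J[e]=J[g]-J_s[g].$$

*Case 1.* Applying closeness to the positive and negative parts of $g$ gives $|J[e]|\le\kappa J[|g|]$. Thus $\pm e-\kappa|g|$ has nonpositive expected total under every Markov policy. By backward induction, the same holds under every policy.

*Case 2.* We may assume $\epsilon>0$. Closeness implies that $\|J[\cdot]\|$ and $\|J_s[\cdot]\|$ agree within a factor $2$ on nonnegative costs. Put $\eta=4\epsilon$ and $N^\pi=\|J^\pi[|D|]\|$. Splitting $g$ by sign gives

$$|J^\pi[e]|\le\eta(m+N^\pi)$$

for every Markov policy $\pi$. Also $N^{\pi^0}\le2m'$.

Let the Markov policy $\pi^*$ maximize the expected total of $e-2\eta|D|$ from all starting points, and let $W$ be its value. At all times $i\le t<j$,

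$$-\eta(m+3N^{\pi^0})\le W\le\eta(m+N^{\pi^*})-2\eta J^{\pi^*}[|D|].$$

The left inequality follows by comparison with $\pi^0$. Take starting points at which $J^{\pi^*}[|D|]$ approaches its supremum. This gives $N^{\pi^*}\le2m+3N^{\pi^0}$, and hence $W\le\eta(3m+6m')$.

Every policy therefore satisfies $\mathbb E\sum e_t\le\eta(3m+6m'+2\,\mathbb E\sum|D_t|)$. The same argument applies to $-f$. ∎

### Proof of Theorem 6.4

Restrict the action at time $0$ to $a_0$. Set

$$(\theta,\beta)=(\kappa,2\alpha)\ \text{ in case 1},\qquad(\theta,\beta)=(24\epsilon,1)\ \text{ in case 2}.$$

All values lie in $[0,T]$, so we may assume that the claimed error is less than $T$. This gives $80L\theta\le1$ in both cases, and $80L\theta\le1/2$ in case 1.

**Step 1: The policy.** The budget recursion in $M_s$ is

$$u_T(b,v)=(-v)^+,\qquad u_t(b,v)=\min_a\int u_{t+1}\big(b',v-c_t(b,a)\big)\,P_s(db'\mid b,a).\tag{13}$$

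Thus $u_t(b,v)$ is the least expected excess of the remaining return over $v$. It is nonnegative, nonincreasing and $1$-Lipschitz in $v$. By (1),

$$Q^*_{M_s}=\min_w\{w+u_0(b_0,w)/\alpha\},$$

and a minimizer $w_0$ exists in $[0,T]$.

We construct a policy in $M$ together with deterministic thresholds $w_0\le w_1\le\dots\le w_T$. Let $r_t=\sum_{i<t}c_i$ and $v_t=w_t-r_t$. At time $t$, take the first minimizing action in (13) at $(b_t,v_t)$. This determines the law of $(b_{t+1},r_{t+1})$ in $M$. Then choose $w_{t+1}$ to minimize

$$w\mapsto\mathbb Eu_{t+1}(b_{t+1},w-r_{t+1})+\beta w\qquad\text{over }w\ge w_t.$$

In case 2 we take $w_{t+1}=w_t$, which is a minimizer because $u$ is $1$-Lipschitz. The policy is then exactly the optimal policy for $M_s$.

Put $U_t=\mathbb Eu_t(b_t,v_t)$. The choice of thresholds, including $w_0$, ensures that

$$U_t-\mathbb Eu_t(b_t,v_t+h)\le\beta h\qquad(h\ge0,\ 0\le t\le T).\tag{14}$$

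It also ensures that

$$\Gamma_t\triangleq\mathbb Eu_{t+1}(b_{t+1},v_t-c_t)-U_{t+1}\ge\beta(w_{t+1}-w_t).$$

Let $\Gamma=\sum_t\Gamma_t$, which is zero in case 2, and let $Z=\beta T+\Gamma$. Since the policy attains the minimum in (13),

$$U_T=U_0+\mathcal E-\Gamma,\qquad\mathcal E\triangleq\sum_t\mathbb E\,(P-P_s)u_{t+1}(\cdot,v_t-c_t).\tag{15}$$

It remains to bound $\mathcal E$. Lemma C.1 does not apply directly, because the budget changes with the history. We therefore freeze the budget at a sequence of time scales.

**Step 2: Frozen budgets.** For $0\le k<L$, let $\mathcal D_k$ partition $\{0,\dots,T-1\}$ into consecutive blocks of length $2^k$, the last possibly shorter. For a block $I=[i,j)$, define

$$h_I=(j-i)+(w_j-w_i),\qquad v^I=w_j-r_i,\qquad F^I_t(b)=\frac1{h_I}\int_0^{h_I}u_t(b,v^I+y)\,dy.$$

The functions $F^I_t$ are known at time $i$. At each scale,

$$\beta\sum_{I\in\mathcal D_k}h_I=\beta(T+w_T-w_0)\le Z.$$

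For $i\le t\le j$ we have $0\le v^I-v_t\le h_I$. All the averaged budgets thus lie in $[v_t,v_t+2h_I]$, and

$$u_t(\cdot,v_t+2h_I)\le F^I_t\le u_t(\cdot,v_t).\tag{16}$$

Define

$$\mathcal E_k=\sum_{I\in\mathcal D_k}\sum_{t\in I}\mathbb Ee_t[F^I],\qquad S_k=\sum_{I\in\mathcal D_k}\sum_{t\in I}\mathbb E|D_t[F^I]|,\qquad\mathcal M=\max\{|\mathcal E|,\max_k|\mathcal E_k|\}.$$

**Step 3: The total drift.** By (13),

$$D_t[u(\cdot,v)]\le P_s\big[u_{t+1}(\cdot,v-c_t)-u_{t+1}(\cdot,v)\big]\le1.\tag{17}$$

Average the first inequality over $v\in[v^I,v^I+h_I]$. The two integrals cancel except on intervals of length $c_t\le1$. Moreover, $v^I-c_t\ge v_{t+1}$ and $v^I+h_I\le v_{t+1}+2h_I$. Hence

$$D_t[F^I]^+\le\frac1{h_I}P_s\big[u_{t+1}(\cdot,v_{t+1})-u_{t+1}(\cdot,v_{t+1}+2h_I)\big].$$

The expectation of the right side is at most $4\beta$. In case 1 this follows from $P_s\le2P$ and (14). In case 2 it follows from the Lipschitz property.

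Telescoping over $I=[i,j)$ and using (14) and (16),

$$\sum_{t\in I}\mathbb E\big(e_t[F^I]-D_t[F^I]\big)=\mathbb E\big[F^I_j(b_j)-F^I_i(b_i)\big]\le U_j-U_i+2\beta h_I.$$

Now use $|D|=2D^+-D$, sum over blocks, and note that $U_T-U_0\le\mathcal M$ by (15). This gives

$$S_k\le8\beta T+(U_T-U_0)+2Z-\mathcal E_k\le10Z+2\mathcal M.\tag{18}$$

**Step 4: Adjacent scales.** Let $I=[i,j)\in\mathcal D_k$ lie in $I'\in\mathcal D_{k+1}$. Condition on the history at time $i$ and apply Lemma C.1 to $f=F^I-F^{I'}$.

In case 1, (14) and (16) give $\mathbb E|f_j(b_j)|\le2\beta h_{I'}$.

In case 2, all budgets in both averages lie in $[v_i,v_i+2h_{I'}]$, so we may take $m=2h_{I'}$. Let $\pi^0$ be the Markov policy that minimizes (13) at the fixed budget $v_i$. Under $\pi^0$ we have $D_t[u(\cdot,v_i)]\ge0$. For any $v$ in the interval above, (17) then gives

$$|D_t[u(\cdot,v)]|\le2-D_t[u(\cdot,v)]\le2+D_t[u(\cdot,v_i)-u(\cdot,v)].$$

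The last drift telescopes in $M_s$, and its underlying function lies in $[0,2h_{I'}]$. From any starting point, the expected total of the left side over $I$ is therefore at most $2(j-i)+2h_{I'}\le4h_{I'}$. Averaging over $v$ for each of $F^I$ and $F^{I'}$ shows that $m'=8h_{I'}$ is valid.

In both cases, the terms of the lemma other than the drift contribute at most $10\theta\beta h_{I'}$. Each block $I'$ contains at most two blocks $I$. By (18),

$$|\mathcal E_k-\mathcal E_{k+1}|\le\theta(20Z+S_k+S_{k+1})\le\theta(40Z+4\mathcal M).\tag{19}$$

**Step 5: The two ends.** At the coarsest scale, $I=[0,T)$ and $v^I=w_T\ge0$. Hence $F^I_T=0$ and $0\le F^I\le T$. In case 2, the argument of Step 4 permits $m=T$ and $m'=4T$. In both cases, Lemma C.1 gives

$$|\mathcal E_{L-1}|\le\theta(5Z+S_{L-1})\le\theta(15Z+2\mathcal M).\tag{20}$$

At the finest scale, $I=\{t\}$. The function $f=u_{t+1}(\cdot,v_t-c_t)-F^I_{t+1}$ is nonnegative by (16).

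- In case 1, $|(P-P_s)f|\le\kappa Pf$, and $\mathbb EPf\le\Gamma_t+2\beta h_I$ by (14) and (16).
- In case 2, $f\le2$, so $|(P-P_s)f|\le2\epsilon$.

Summing over $t$ gives

$$|\mathcal E-\mathcal E_0|\le3\theta Z.\tag{21}$$

**Step 6: Conclusion.** Combining (19)–(21) yields $\mathcal M\le L\theta(40Z+4\mathcal M)$. Since $4L\theta\le1/2$,

$$|\mathcal E|\le\mathcal M\le80L\theta(\beta T+\Gamma).$$

We have $U_T=\mathbb E(R-w_T)^+$. By (1) and (15), the return $R$ of the constructed policy satisfies

$$\operatorname{CVaR}_\alpha(R)\le Q^*_{M_s}+\frac{80L\theta\beta T}\alpha+(w_T-w_0)-\frac{(1-80L\theta)\Gamma}\alpha.$$

In case 1, $1-80L\theta\ge1/2$ and $\Gamma\ge2\alpha(w_T-w_0)$, so the last two terms have a nonpositive sum. The bound becomes $Q^*_{M_s}+160\kappa TL$. In case 2, the last two terms vanish and the bound becomes $Q^*_{M_s}+1920\epsilon TL/\alpha$.

These are upper bounds on $Q^*_M$. The hypotheses are symmetric, so exchanging the models gives the reverse inequalities. In case 2 the constructed policy is the optimal policy for $M_s$. Combining its bound with $Q^*_{M_s}\le Q^*_M+1920\epsilon TL/\alpha$ proves the last assertion. ∎
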